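\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage[noend,ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\REAL}{\mathbb{R}}
\newcommand{\Circ}{\mathbb{S}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\br}[1]{\left\{#1\right\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\lip}{\mathrm{lip}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\algname}{\textsc{Align}}
\newcommand{\matchingalgname}{\textsc{Align+Match}}
\DeclareMathOperator{\re}{Re}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1} }

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\begin{document}

\title{Aligning Points to Lines:\\A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
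\begin{abstract}
We give a short proof of the points-to-lines alignment theorem of Jubran and Feldman. For $n$ point-line pairs in the plane, it provides $O(n^3)$ rigid motions, computable in $O(n^3)$ time, such that any rigid motion can be replaced by one of them while each of the $n$ distances grows by at most a constant factor. Constant-factor approximations follow for sums of powers of distances, for M-estimators, and in the presence of outliers or an unknown matching.

The proof has two steps. Cramer's rule, applied to a pair of lines of maximum weighted determinant, removes the translation. The factorization of one quadratic polynomial handles the rotation. No calculus or theory of piecewise log-Lipschitz functions is needed. The factor also improves, from $16$ for Euclidean distances and $16\sqrt{2}$ for other $\ell_z$ distances, to $12$ in both cases.
\end{abstract}

\begin{IEEEkeywords}
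Points-to-Lines Alignment, Approximation Algorithms, Maximum Volume, Robust Estimation
\end{IEEEkeywords}}

\maketitle

\section{Introduction}\label{sec:intro}

We first recall the problem and the theorem that we reprove, and then explain what becomes simpler.

\paragraph{Points-to-Lines alignment.}
The input is a list $A$ of pairs $(p_1,\ell_1),\ldots,(p_n,\ell_n)$, each consisting of a point and a line in $\REAL^2$. An \emph{alignment} is a pair $(R,t)$, where $R$ is a $2\times2$ rotation matrix and $t\in\REAL^2$. The basic task is to find an alignment that minimizes
\begin{equation}\label{eq:sum}
\sum_{i=1}^n \dist(Rp_i-t,\ell_i),
\end{equation}
where $\dist$ is the Euclidean distance. The constraint on $R$ makes this problem non-convex.

\paragraph{Simultaneous approximation.}
Jubran and Feldman~\cite[Lemma~8]{JF} construct a set $C$ of $O(n^3)$ alignments such that, for each alignment $(R^*,t^*)$, some $(R,t)\in C$ satisfies
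\begin{equation}\label{eq:sixteen}
\dist(Rp_i-t,\ell_i)\le 16\cdot\dist(R^*p_i-t^*,\ell_i)
\end{equation}
for all $i$ at once. In particular, the best member of $C$ is a $16$-approximation for~\eqref{eq:sum}.

\subsection{Generalizations}

Since~\eqref{eq:sixteen} controls each distance separately, it applies far beyond~\eqref{eq:sum}.

\paragraph{General cost functions} may measure distances in an $\ell_z$ norm, raise them to a power, truncate them, or discard the largest ones as outliers. The main theorem of Jubran and Feldman~\cite[Theorem~9]{JF} covers all such costs; see Definition~\ref{def:cost}. Its approximation factor is $(16w)^{rs}$, where $r$ and $s$ are growth exponents of the cost, $w=1$ for $z=2$, and $w=\sqrt2$ for other $z\ge1$.

\paragraph{An unknown matching} between the points and the lines may be optimized together with the alignment. For costs that are sums over the pairs, \cite[Theorem~11]{JF} gives the factor $(16w)^r$ in $O(n^9)$ time.

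\subsection{Our contribution}

\paragraph{A short proof.}
We prove~\eqref{eq:sixteen} and both theorems from scratch. The whole argument for~\eqref{eq:sixteen} is the identity in Lemma~\ref{lem:factor} together with the two steps in the proof of Lemma~\ref{lem:main}. Table~\ref{table:compare} shows what they replace.

\paragraph{A smaller constant.}
The proof gives $12$ in place of both $16$ and $16w$, with the same running times; see Theorems~\ref{thm:cost} and~\ref{thm:match}. The candidates follow the geometric rule of~\cite{JF}, with one necessary change of tie-breaking when all the lines are parallel; see Section~\ref{sec:overview}.

\begin{table*}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|p{0.42\textwidth}|p{0.30\textwidth}|}
\hline
Task & Proof in~\cite{JF} & This paper\\
\hline
Put two points on their lines & Two successive translations, factor $2\cdot2$ & Cramer's rule, factor $3$\\
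\hline
Describe the remaining motions & Ellipses traced by a sliding triangle, via the law of sines & Two linear equations in $t$\\
\hline
Choose the rotation & A theorem on piecewise log-Lipschitz functions, and a case analysis by calculus showing that it applies, factor $4$ & One factorization and the triangle inequality, factor $4$\\
\hline
All lines parallel & A separate argument & Add one pair to the input\\
\hline
$\ell_z$ distances & Comparison of norms, factor $\sqrt2$ & Homogeneity, no loss\\
\hline
\end{tabular}
\caption{\textbf{The two proofs, task by task.}}
\label{table:compare}
\end{table*}

\section{Related Work}\label{sec:related}

\paragraph{Aligning points to lines.}
The only earlier proof of~\eqref{eq:sixteen} that we know is the one in~\cite{JF}. It moves the given alignment three times, gaining one constraint per move. Most of its length is spent on the last move. It parametrizes the positions of a triangle with two vertices on two lines, and proves that $|\sin\theta-b|$ is piecewise $2$-log-Lipschitz by differentiating ratios of trigonometric functions. Jubran, Cohn and Feldman~\cite{JCF} extend the latter step to regression over higher-dimensional spheres, and quote the planar case from~\cite{JF}. Jubran, Maalouf, Kimmel and Feldman~\cite{JMKF} use a similar sequence of moves to align points to points.

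From~\cite{JF} we keep the candidates, the idea of rounding to the nearest minimizer of one of the $n$ functions, and the short deductions of the two theorems from the simultaneous bound.

\paragraph{Maximum volume.}
In a spanning family of vectors, a basis of maximum absolute determinant represents every member with coefficients in $[-1,1]$. This classical fact underlies Auerbach bases and the maximal-volume method~\cite{GT}. Chierichetti et al.~\cite[Lemma~2 and Theorem~3]{CGKLPW} apply it after dividing each vector by its error in an optimal solution, and obtain a $(k+1)$-approximation for rank-$k$ column subset selection. Our first step is their argument with $k=2$, applied to the normals of the lines.

\paragraph{Chords of a circle.}
An altitude of a triangle equals the product of the two adjacent sides divided by the diameter of the circumscribed circle. Lemma~\ref{lem:factor} is this elementary formula, with a constant added when the line misses the circle. Thus neither of our tools is new. Our contribution is the observation that together they prove the alignment theorem.

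\section{Optimization Framework}\label{sec:framework}

Write $[n]=\br{1,\ldots,n}$, let $\norm{\cdot}$ be the Euclidean norm, and let $\Circ$ be the unit circle in $\REAL^2$. Running times count arithmetic operations, comparisons and square roots of real numbers.

\begin{definition}[Minimizers]\label{def:M}
Let $g:\REAL^2\to\REAL$ be affine. If $g$ is not constant, $M(g)$ is the set of points at which $|g|$ attains its minimum over $\Circ$. If $g$ is constant, $M(g)=\br{(1,0)}$.
\end{definition}

In the constant case any other point of $\Circ$ would serve equally well. The next lemma expresses $|g|$ through the distances to its minimizers.

\begin{lemma}[Factorization]\label{lem:factor}
For every affine $g:\REAL^2\to\REAL$ we have $M(g)=\br{\alpha,\beta}$, where $\alpha,\beta$ may coincide and are computable in $O(1)$ time. Moreover, there are $c,d\ge0$ such that
\begin{equation}\label{eq:factor}
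|g(x)|=d+c\norm{x-\alpha}\norm{x-\beta}\quad\text{for all }x\in\Circ.
\end{equation}
\end{lemma}
\begin{proof}
If $g$ is constant, take $c=0$. Otherwise identify $\REAL^2$ with $\mathbb{C}$. After multiplying $g$ by a non-zero real number and rotating the coordinates, $g(x)=\re x-b$ with $b\ge0$. Put $m=\min\br{b,1}$ and $\alpha,\beta=m\pm\mathrm{i}\sqrt{1-m^2}\in\Circ$. For $x\in\Circ$ we have $1=x\bar x$, so
\[
(x-\alpha)(x-\beta)=x^2-2mx+1=2x(\re x-m).
\]
Either $m=b$, or $\re x\le m<b$. In both cases
\[
\begin{split}
|g(x)|&=(b-m)+|\re x-m|\\
&=(b-m)+\tfrac12|x-\alpha|\,|x-\beta|.
\end{split}
\]
This is~\eqref{eq:factor}, and it shows that the minimizers are exactly $\alpha$ and $\beta$.
\end{proof}

We use the cost functions of~\cite[Definitions~1 and~4]{JF}.

\begin{definition}[Cost function]\label{def:cost}
For $r>0$, a function $h:[0,\infty)^m\to[0,\infty)$ is \emph{$r$-log-Lipschitz} if it is non-decreasing in each coordinate and $h(cy)\le c^rh(y)$ for all $y$ and all $c\ge1$. Fix $z\ge1$, an $r$-log-Lipschitz function $\lip$ of one variable, and an $s$-log-Lipschitz function $f$ of $n$ variables. For an alignment $q=(R,t)$, set
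\begin{align*}
D_i(q)&=\min_{y\in\ell_i}\norm{Rp_i-t-y}_z,\\
\cost(A,q)&=f\big(\lip(D_1(q)),\ldots,\lip(D_n(q))\big).
\end{align*}
\end{definition}

For example, $f=\norm{\cdot}_1$ and $\lip(y)=\min\br{y,T}$ give a sum of truncated distances. Letting $f$ sum only the $n-k$ smallest entries ignores $k$ outliers.

\begin{observation}\label{obs:cost}
Let $q=(R,t)$ and $q^*=(R^*,t^*)$ be alignments and let $c\ge1$. Suppose that $\dist(Rp_i-t,\ell_i)\le c\cdot\dist(R^*p_i-t^*,\ell_i)$ for all $i\in[n]$. Then $\cost(A,q)\le c^{rs}\cost(A,q^*)$.
\end{observation}
\begin{proof}
Let $\ell=\br{y\mid v^Ty=b}$ with $\norm{v}=1$. By homogeneity, the $\ell_z$ distance from a point $p$ to $\ell$ is
\[
\min_{v^Tu=v^Tp-b}\norm{u}_z=\dist(p,\ell)\cdot\min_{v^Tu=1}\norm{u}_z.
\]
The last factor does not depend on $p$, so $D_i(q)\le cD_i(q^*)$. Hence $\lip(D_i(q))\le c^r\lip(D_i(q^*))$ for all $i$, and applying $f$ gives the factor $(c^r)^s$.
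\end{proof}

\section{Algorithms for Aligning Points to Lines}\label{sec:alg}

\paragraph{Notation.}
For $x=(x_1,x_2)\in\REAL^2$ let
\[
R_x=\begin{pmatrix}x_1&-x_2\\x_2&x_1\end{pmatrix}.
\]
The rotation matrices are the $R_x$ with $x\in\Circ$. Write $\ell_i=\br{y\mid v_i^Ty=b_i}$ with $\norm{v_i}=1$, and define
\[
\rho_i(x,t)=v_i^TR_xp_i-v_i^Tt-b_i.
\]
This function is affine in $(x,t)$, and its absolute value is $\dist(R_xp_i-t,\ell_i)$.

The lines $\ell_j$ and $\ell_k$ \emph{cross} if $\det(v_j,v_k)\ne0$, and are \emph{parallel} otherwise. If they cross, the linear equations $\rho_j(x,t)=\rho_k(x,t)=0$ have a unique solution $t=t_{jk}(x)$, which is affine in $x$. Therefore
\[
g_{jki}(x)=\rho_i\big(x,t_{jk}(x)\big)
\]
is an affine function of $x$ for every $i$.

\subsection{Algorithm~\ref{alg:align}: \algname}

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{A list $A$ of $n$ point-line pairs in the plane.}
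\KwOut{A set $C$ of alignments; see Lemma~\ref{lem:main}.}
\If{all the lines of $A$ are parallel}{
Append to $A$ the \emph{auxiliary pair}, consisting of the origin and the line through it perpendicular to $\ell_1$.\label{line:aux}\;}
$C\gets\emptyset$.\;
\For{all indices $j,k,l$ of $A$ such that $\ell_j$ and $\ell_k$ cross}{
$C\gets C\cup\br{(R_x,t_{jk}(x))\mid x\in M(g_{jkl})}$.\label{line:add}\;}
\Return $C$\;
\caption{\algname$(A)$}\label{alg:align}
\end{algorithm}

\subsubsection{Overview of Algorithm~\ref{alg:align}}\label{sec:overview}

The alignments that put $p_j$ on $\ell_j$ and $p_k$ on $\ell_k$ are exactly the pairs $(R_x,t_{jk}(x))$ with $x\in\Circ$. Line~\ref{line:add} keeps those that bring $p_l$ closest to $\ell_l$, or a single one if they all tie. This is the rule that specifies the candidates of~\cite[Algorithm~2]{JF} for crossing lines.

If all the input lines are parallel, the auxiliary pair is one of $j,k$, say $k$. It only fixes the translation along the input lines, which affects none of the input distances. The rule then reads: put $p_j$ on $\ell_j$ and bring $p_l$ closest to $\ell_l$. This too is the rule of~\cite{JF}, except that we keep both minimizing rotations, whereas~\cite{JF} keeps an arbitrary one.

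An arbitrary choice does not suffice. Take the points $(0,0)$, $(1,1)$, $(2,4)$, each paired with the horizontal line through it. The optimum of~\eqref{eq:sum} is $0$. It is attained only with $R=I$, since $R$ must preserve the second coordinates of two independent vectors. Yet any two of the points, with difference $(a,b)$, can also be put on their lines using the rotation $R\neq I$ that maps $(a,b)$ to $(-a,b)$.

\subsubsection{Intuition behind Algorithm~\ref{alg:align}}

For a fixed rotation, choosing $t$ is a linear regression problem in two unknowns. Solving two well-chosen equations exactly loses a factor of $3$. Once these two equations are imposed, every distance has the form~\eqref{eq:factor} as a function of the rotation. Moving to the nearest minimizer at most doubles each of the two lengths in~\eqref{eq:factor}, which loses a further factor of $4$.

\subsection{Algorithm~\ref{alg:match}: Alignment and Matching}

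For a permutation $\pi$ of $[n]$, let $A_\pi$ be the list of pairs $(p_i,\ell_{\pi(i)})$. Each candidate depends on at most three input pairs. As in~\cite{JF}, we can therefore guess these pairs first and compute the matching afterwards.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{A list $A$ of $n$ pairs, and a cost with $f=\norm{\cdot}_1$.}
\KwOut{An alignment and a permutation; see Theorem~\ref{thm:match}.}
$X\gets\emptyset$.\;
\For{all $i_1,i_2,i_3,j_1,j_2,j_3\in[n]$}{
Add to $X$ the output of \algname{} on $(p_{i_1},\ell_{j_1}),(p_{i_2},\ell_{j_2}),(p_{i_3},\ell_{j_3})$.\;}
\For{all $q\in X$}{
$\pi_q\gets$ a permutation $\pi$ minimizing $\cost(A_\pi,q)$.\;}
\Return a pair $(q,\pi_q)$ of least $\cost(A_{\pi_q},q)$\;
\caption{\matchingalgname$(A,\cost)$}\label{alg:match}
\end{algorithm}

\section{Statements of Main Results}\label{sec:results}

Throughout, $A$ is an arbitrary list of $n\ge1$ point-line pairs in the plane. No general position is assumed. The three proofs are in the appendix.

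\subsection{Aligning Points-To-Lines}

We begin with the simultaneous bound, which is~\cite[Lemma~8]{JF} with $12$ in place of $16$.

\begin{lemma}\label{lem:main}
\algname$(A)$ returns a set $C$ of $O(n^3)$ alignments in $O(n^3)$ time. For each alignment $(R^*,t^*)$, some $(R,t)\in C$ satisfies
\[
\dist(Rp_i-t,\ell_i)\le12\cdot\dist(R^*p_i-t^*,\ell_i)
\]
for all $i\in[n]$.
\end{lemma}

\subsection{Generalization}

The main theorem~\cite[Theorem~9]{JF} follows, with $12^{rs}$ in place of $(16w)^{rs}$.

\begin{theorem}\label{thm:cost}
Let $\cost$, $r$ and $s$ be as in Definition~\ref{def:cost}, for any $z\ge1$. Let $q'$ be an alignment of least cost in the output of \algname$(A)$. Then
\[
\cost(A,q')\le12^{rs}\cdot\inf_q\cost(A,q),
\]
where $q$ ranges over all alignments. Finding $q'$ takes $O(n^3)$ time and $O(n^3)$ evaluations of $\cost$.
\end{theorem}

The total time is thus $n^{O(1)}$ whenever the cost can be evaluated in polynomial time, as is implicit in~\cite{JF}. It is $O(n^4)$ if an evaluation takes linear time.

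\subsection{Unknown matching}

The same improvement holds for~\cite[Theorem~11]{JF}. Here we count the evaluation of $\lip$ at one $\ell_z$ distance as one operation.

\begin{theorem}\label{thm:match}
Let $\cost$ and $r$ be as in Definition~\ref{def:cost}, with $f=\norm{\cdot}_1$ and any $z\ge1$. In $O(n^9)$ time, \matchingalgname$(A,\cost)$ returns a pair $(\tilde q,\tilde\pi)$ with
\[
\cost(A_{\tilde\pi},\tilde q)\le12^r\cdot\inf_{q,\pi}\cost(A_\pi,q),
\]
where $q$ ranges over all alignments and $\pi$ over all permutations of $[n]$.
\end{theorem}

\section{Conclusion and Open Problems}

The planar alignment theorem follows from Cramer's rule and a formula for the distance from a point of a circle to a line. We bounded the losses of the two steps separately, and we do not know the best constant for the candidates of Algorithm~\ref{alg:align}. It would also be interesting to find an equally short argument for points and lines in $\REAL^3$, where the rotations no longer form a circle.

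\appendices
\section{Proofs of Main Results}

\begin{proof}[Proof of Lemma~\ref{lem:main}]
By Lemma~\ref{lem:factor}, each of the $O(n^3)$ triples contributes at most two alignments, in $O(1)$ time.

If Line~\ref{line:aux} appends a pair, we prove the bound for the longer list, which includes the bound for the original pairs. So we may assume that two of the lines cross.

Write $R^*=R_{x^*}$ with $x^*\in\Circ$. Fix $\eps>0$ and put
\[
e_i=|\rho_i(x^*,t^*)|+\eps,\qquad u_i=v_i/e_i.
\]

\textbf{Step 1: the translation.}
Choose $j,k$ to maximize $|\det(u_j,u_k)|$. The maximum is positive, so $\ell_j$ and $\ell_k$ cross. Abbreviate $g_i=g_{jki}$. For each $i$, Cramer's rule gives $u_i=\lambda u_j+\mu u_k$, where
\[
\lambda=\frac{\det(u_i,u_k)}{\det(u_j,u_k)},\qquad
\mu=\frac{\det(u_j,u_i)}{\det(u_j,u_k)}
\]
both lie in $[-1,1]$. The expression
\[
\frac{\rho_i(x^*,t)}{e_i}-\lambda\,\frac{\rho_j(x^*,t)}{e_j}-\mu\,\frac{\rho_k(x^*,t)}{e_k}
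\]
does not depend on $t$, since its linear part is $-(u_i-\lambda u_j-\mu u_k)^Tt=0$. At $t=t_{jk}(x^*)$ it equals $g_i(x^*)/e_i$. At $t=t^*$ each of its three terms lies in $[-1,1]$. Hence
\begin{equation}\label{eq:three}
|g_i(x^*)|\le3e_i\quad\text{for all }i.
\end{equation}

\textbf{Step 2: the rotation.}
Let $x'$ be a point of the finite set $\bigcup_l M(g_l)$ that is nearest to $x^*$. Then $(R_{x'},t_{jk}(x'))\in C$ by Line~\ref{line:add}. Every point $\alpha$ of this set satisfies
\[
\norm{x'-\alpha}\le\norm{x'-x^*}+\norm{x^*-\alpha}\le2\norm{x^*-\alpha}.
\]
Applying this to both lengths in~\eqref{eq:factor}, and then using~\eqref{eq:three}, we get for all $i$
\[
\begin{split}
\dist\big(R_{x'}p_i-t_{jk}(x'),\ell_i\big)&=|g_i(x')|\\
&\le4|g_i(x^*)|\le12e_i.
\end{split}
\]

The set $C$ is finite and does not depend on $\eps$. So one member of $C$ satisfies these bounds for arbitrarily small $\eps$, and therefore also for $\eps=0$.
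\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
For each alignment $q$, Lemma~\ref{lem:main} and Observation~\ref{obs:cost} give a member of $C$ whose cost is at most $12^{rs}\cost(A,q)$. The cost of $q'$ is no larger. To find $q'$, compute $C$ and evaluate the cost of each member.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:match}]
Fix a permutation $\pi$. An alignment returned by \algname$(A_\pi)$ comes from some indices $j,k,l$. List the non-auxiliary pairs among them, with repetitions if needed to reach length three. This list receives an auxiliary pair exactly when $A_\pi$ does, and then it receives the same one. So \algname{} returns the alignment on this list too, and the set $X$ of Algorithm~\ref{alg:match} contains the whole output of \algname$(A_\pi)$. By Theorem~\ref{thm:cost} with $s=1$,
\[
\cost(A_{\tilde\pi},\tilde q)\le\min_{q\in X}\cost(A_\pi,q)\le12^r\inf_q\cost(A_\pi,q).
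\]
This holds for every $\pi$, which proves the bound.

The set $X$ has $O(n^6)$ members and is built in $O(n^6)$ time. Since $f$ is a sum, each $\pi_q$ is a minimum-weight perfect matching in a complete bipartite graph with $n$ vertices on each side. Such a matching can be computed in $O(n^3)$ time~\cite{Kuhn,EK}, so the total is $O(n^9)$.
\end{proof}

\end{document}
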